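\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mydef}{Definition}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\diag}{diag}
\title{\bf Linear Quadratic Leader-Follower Stochastic Differential Games: Generic Irreducibility of the Riccati Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
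\maketitle

\noindent{\bf Abstract:}\quad In a linear quadratic leader-follower stochastic differential game with an $n$-dimensional state, the leader solves a Riccati equation made of $n(2n+1)$ coupled scalar equations. Li and Shi remarked that they could not separate these equations. We prove that for generic data they cannot be separated. Consider a homogeneous game with constant coefficients and positive definite weights, in which each player has at least $n$ controls. Suppose that the data are algebraically independent, as they are for almost every game. Then the leader's value at a nonzero initial state, as a function of the horizon, cannot be obtained by any finite succession of algebraic operations, linear differential systems of arbitrary size, and algebraic differential systems of order less than $n(2n+1)$. The Riccati equation attains this bound. For $n\geqslant2$, the bound also holds when no control enters the diffusion, and the follower's Riccati equation obeys the analogous sharp bound $n(n+1)/2$. Examples show what happens in exceptional cases.

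\vspace{2mm}
\noindent{\bf Keywords:}\quad leader-follower stochastic differential game, linear quadratic control, Riccati equation, decoupling, irreducibility

\section{Introduction}

We start with the notation. The spaces of real and of complex symmetric $N\times N$ matrices are $\mathbb{S}^N$ and $\mathbb{S}^N_\CC$. Transposition never involves conjugation. We write $I_N$ for the identity matrix and $E_{jk}$ for the matrix units. The filtration $\mathbb{F}$ is the augmented natural filtration of a one-dimensional Brownian motion $W$. For $i=1,2$, the space $\mathcal{U}_i[0,T]$ consists of the square integrable, $\mathbb{F}$-progressively measurable processes on $[0,T]$ with values in $\RR^{m_i}$.

The state obeys the {\it stochastic differential equation} (SDE for short)
\begin{equation}\label{state}
\left\{\begin{aligned}
dx&=\big[Ax+B_1u_1+B_2u_2\big]ds+\big[Cx+D_1u_1+D_2u_2\big]dW,\quad s\in[0,T],\\
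x(0)&=x_0\in\RR^n,
\end{aligned}\right.
\end{equation}
and Player $i$ chooses $u_i\in\mathcal{U}_i[0,T]$ to minimize
\begin{equation}\label{cost}
J_i(T,x_0;u_1,u_2)=\mathbb{E}\bigg\{\int_0^T\langle M^i\chi,\chi\rangle ds+\langle G^ix(T),x(T)\rangle\bigg\},
\end{equation}
where
\[
\chi=\begin{pmatrix}x\\u_1\\u_2\end{pmatrix},\qquad
M^i=\begin{pmatrix}Q^i&S_1^{i\top}&S_2^{i\top}\\S^i_1&R^i_{11}&R^i_{12}\\S^i_2&R^i_{21}&R^i_{22}\end{pmatrix}\in\mathbb{S}^{n+m_1+m_2},\qquad G^i\in\mathbb{S}^n.
\]
All matrices are constant. Player 2, the leader, announces $u_2$, and Player 1, the follower, answers with a minimizer $\bar\mu_1[u_2]$ of $J_1$. This is a {\it linear quadratic} (LQ for short) {\it leader-follower stochastic differential game}. When the weights are positive definite, $\bar\mu_1$ is a well-defined bounded affine map, and the following minima are attained uniquely:
\[
V_1(T,x_0)=\min_{u_1}J_1(T,x_0;u_1,0),\qquad V_2(T,x_0)=\min_{u_2}J_2\big(T,x_0;\bar\mu_1[u_2],u_2\big).
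\]

Stochastic LQ games of this kind go back to Bagchi and Ba\c{s}ar \cite{BB}. Yong \cite{Yong} allowed the state and the controls to enter the diffusion. He represented the equilibrium through a Riccati equation of size $n$ for the follower and one of size $2n$ for the leader. Bensoussan et al.\ \cite{BCS} and Zhang and Zhang \cite{ZZ} used a single equation of size $2n$ instead. Li and Shi \cite{LS} brought in the closed-loop strategies of Sun and Yong \cite{SY}, and again arrived at equations of sizes $n$ and $2n$. For a mean-field version see \cite{LS2}. Two situations are known to be simpler. Without noise, the leader's equation reduces to a linear system, see Abou-Kandil and Bertrand \cite{AB}. In the zero-sum case, Sun et al.\ \cite{SWW} need only two Riccati equations of size $n$, solved one after the other.

Our starting point is Remark 4.3 of \cite{LS}. The leader's value in a homogeneous game involves just the upper left $n\times n$ block of the Riccati solution. Li and Shi note that they have no expression for this block, because it is coupled to the other blocks. They also report an unsuccessful attempt to decouple the optimality system before doubling the dimension. One may therefore ask whether a better choice of unknowns would replace the leader's equation by a sequence of smaller or linear ones, as in the two situations above.

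We show that for generic data it would not. We define the {\it order} of a function as the size of the largest nonlinear differential system that must be solved in computing it, with linear systems and algebraic operations free of charge (Definition \ref{def-cascade}). For positive definite weights, algebraically independent data and $x_0\neq0$, we prove that
\[
\ord V_2(\cdot,x_0)=n(2n+1)\quad\text{if }m_1,m_2\geqslant n,\qquad
\ord V_1(\cdot,x_0)=\frac{n(n+1)}2\quad\text{if }n\geqslant2 .
\]
These numbers are the dimensions of $\mathbb{S}^{2n}$ and $\mathbb{S}^n$. So not even one scalar unknown can be saved in the Riccati equations of Theorems 3.1 and 4.2 of \cite{LS}. For $n\geqslant2$, both statements also hold in the class $D_1=D_2=0$. The bound concerns the value itself, and so it does not depend on the way in which the optimality conditions are written. We know of no earlier lower bound of this kind for stochastic LQ games or control problems.

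Irreducibility in this sense was conceived by Painlev\'e and made precise by Nishioka \cite{Nishioka} and Umemura \cite{Umemura}. The closest earlier work is that of Jaoui \cite{Jaoui}. He proved irreducibility for generic polynomial vector fields, in dimension and degree at least two, from a criterion at a zero of the field. Riccati fields form a thin family to which his genericity theorem does not apply. Indeed, all its noise-free members are linearizable. We use a version of his criterion and give it a short direct proof. The main work is to verify the criterion for Riccati fields, and then for the special ones that come from games.

Section 2 defines the order and proves the criterion. Section 3 verifies it for a model equation and settles the follower's problem. Section 4 treats the leader. Section 5 contains examples, and Section 6 lists the questions that remain.

\section{Preliminaries}

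A {\it differential field} here means a field containing $\CC$, with a derivation $'$ that vanishes on $\CC$. If $V$ is meromorphic on an open interval, we write $\CC\langle V\rangle=\CC(V,V',V'',\dots)$. Shrinking the interval does not change this differential field.

\begin{mydef}\label{def-cascade}
A cascade of order $r$ is a chain $\CC=K_0\subset K_1\subset\dots\subset K_m$ of differential fields in which each $K_l$ is generated, as a field, by $K_{l-1}$ and a finite vector $v$, and one of the following holds:

(i) $\trdeg_{K_{l-1}}K_l\leqslant r$;

(ii) $v'=Mv+b$, where the matrix $M$ and the vector $b$ have entries in $K_{l-1}$.

\noindent The order $\ord V$ is the least $r$ such that $\CC\langle V\rangle$ embeds, as a differential field over $\CC$, in the last field of a cascade of order $r$.
\end{mydef}

A step (i) may solve algebraic equations. It may also solve $r$ coupled first-order differential equations whose right-hand sides are algebraic in the unknowns and in the functions already found. A step (ii) has no size limit. It covers the time variable, quadratures, matrix exponentials, Lyapunov equations and linear Hamiltonian systems. The functions used along the way need not have any relation to the game.

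\begin{mydef}\label{def-minimal}
A rational vector field $f$ on $\CC^d$ is minimal if the following holds. Let $K\subset K(y)$ be differential fields, finitely generated as fields over $\CC$, where $y'=f(y)$ and $y_1,\dots,y_d$ are algebraically independent over $\CC$. Then $\trdeg_KK(y)$ is $0$ or $d$.
\end{mydef}

That minimality implies irreducibility is well known, see \cite[Section 5.5]{Jaoui}. We need the following form.

\begin{mypro}\label{pro-order}
Let $f$ be minimal and $d\geqslant2$. Let $y$ be an analytic solution of $y'=f(y)$ whose components are algebraically independent over $\CC$, and let $V=\psi(y)$ for a nonconstant rational function $\psi$. Then every $y_i$ is algebraic over $\CC\langle V\rangle$, and $\ord V=d$.
\end{mypro}

\begin{proof}
The field $\CC\langle V\rangle\subset\CC(y)$ is finitely generated and transcendental over $\CC$. So $\CC(y)$ has transcendence degree less than $d$ over it, and this degree is $0$ by minimality. The cascade $\CC\subset\CC(y)$ gives $\ord V\leqslant d$.

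Suppose that $\CC\langle V\rangle\subset K_m$ for a cascade of order $r<d$. Derivations extend uniquely to algebraic extensions, so we may regard $\CC(y)$ as a differential subfield of the algebraic closure of $K_m$. We reach a contradiction by showing inductively that $y_1,\dots,y_d$ are algebraically independent over every $K_l$.

After a step of transcendence degree less than $d$, we still have $\trdeg_{K_l}K_l(y)>0$. By minimality this degree is $d$.

For a step (ii), append the component $1$ to $v$, so that $b=0$. Adjoin to $K_l(y)$ a square matrix $\Psi$ of indeterminates, and set $\Psi'=M\Psi$. The $y_i$ remain independent over $K_{l-1}(\Psi)$. The vector $c=\Psi^{-1}v$ satisfies $c'=0$. Adjoining its components one at a time gives steps of transcendence degree at most $1<d$. Hence the $y_i$ are independent over $K_{l-1}(\Psi,c)$, which contains $K_l$.
\end{proof}

Next, let $f$ be regular at a zero $y_*$, and let $\lambda=(\lambda_1,\dots,\lambda_d)$ list the eigenvalues of $Df(y_*)$. The zero is {\it stable} if all $\operatorname{Re}\lambda_i<0$. It is {\it nonresonant} if the $\lambda_i$ are distinct and $\alpha\cdot\lambda\neq\lambda_j$ for all $j$ and all $\alpha\in\mathbb{N}^d$ with $|\alpha|\geqslant2$. Given eigenvectors $e_i$ at a nonresonant zero, there is a unique formal series with
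\begin{equation}\label{H}
H(z)=y_*+\sum_iz_ie_i+\sum_{|\alpha|\geqslant2}H_\alpha z^\alpha,\qquad \partial H=f(H),\qquad\text{where }\ \partial=\sum_i\lambda_iz_i\frac{\partial}{\partial z_i}.
\end{equation}
Indeed, the equation expresses $\big(\alpha\cdot\lambda-Df(y_*)\big)H_\alpha$ as a polynomial in the coefficients of lower degree and the Taylor coefficients of $f$. If the zero is also stable, Poincar\'e's linearization theorem \cite[Chapter 5]{Arnold} says that $H$ converges. Then $H$ is biholomorphic on a polydisc $\mathbb{D}$ about $0$, and it carries the flow $z\mapsto(e^{\lambda_it}z_i)_i$ to the flow of $f$.

For $\cI\subset\{1,\dots,d\}$, let $H_\cI$ be $H$ with $z_j=0$ for all $j\notin\cI$. Let $\delta(\cI)$ be the transcendence degree over $\CC$ of the field generated by the components of $H_\cI$. It does not depend on the scaling of the $e_i$, and $\delta(\cI)\geqslant|\cI|$. Equality means that the invariant manifold parametrized by $H_\cI$ is algebraic.

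\begin{mydef}\label{def-good}
A nonresonant zero is good if

(G1) $\lambda_1,\dots,\lambda_d$ are linearly independent over $\QQ$;

(G2) $\delta(\cI)>|\cI|$ whenever $0<|\cI|<d$.
\end{mydef}

Part (ii) of the next result is a version, for stable zeros, of Jaoui's criterion \cite[Theorem D]{Jaoui}. His proof uses model theory and the theory of foliations. Ours uses a Wronskian.

\begin{mypro}\label{pro-criterion}
Let $f$ have a good stable zero $y_*$. Then

(i) every nonconstant solution tending to $y_*$ has components that are algebraically independent over $\CC$;

(ii) $f$ is minimal.
\end{mypro}

\begin{proof}
(i) The polynomials that vanish along the solution form a prime ideal $\mathfrak p$. Its variety contains $y_*$ and has dimension $r\geqslant1$. Let $\mathfrak a\subset\CC[[z]]$ be generated by the series $g\circ H$ with $g\in\mathfrak p$. The ring $\CC[[z]]/\mathfrak a$ is the completed local ring of the variety at $y_*$, so it has dimension $r$.

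If $g\in\mathfrak p$, then $\nabla g\cdot f$ also vanishes along the solution. Hence $\partial\mathfrak a\subset\mathfrak a$. By (G1), the monomials $z^\alpha$ are eigenvectors of $\partial$ with distinct eigenvalues. So $\mathfrak a$ is spanned by monomials modulo each power of the maximal ideal. By Krull's intersection theorem, $\mathfrak a$ is a monomial ideal. Its minimal primes are generated by variables, and therefore $\mathfrak a\subset(z_j:j\notin\cI)$ for some $\cI$ with $|\cI|=r$. Then $\mathfrak p$ vanishes on $H_\cI$, so $\delta(\cI)\leqslant r$. Now (G2) forces $r=d$.

(ii) Let $K$ and $y$ be as in Definition \ref{def-minimal}, and suppose that $0<\trdeg_KK(y)<d$. Choose an affine variety $Z$ with function field $K$. Let $Y\subset Z\times\CC^d$ be the irreducible variety defined by the relations of $y$ over $K$. The derivation gives rational vector fields on $Y$ and $Z$. The two projections of $Y$ carry its field to that of $Z$ and to $f$.

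Both projections are dominant. The general fibre of $Y\to Z$ has positive dimension. Moreover, $Y$ is contained in the zero set of a nonzero polynomial $g(\zeta,\cdot)$, of degree $k$ say, whose coefficients are regular functions of $\zeta\in Z$. On a dense Zariski open subset of $Y$, the varieties are smooth, the fields are regular, $Y\to Z$ is a submersion, and $g(\zeta,\cdot)\neq0$. The image of this subset in $\CC^d$ contains a dense Zariski open set, so it meets $H(\mathbb{D})$. The subset therefore contains a nonconstant holomorphic arc
\[
\sigma\longmapsto\big(\zeta_0,H(m(\sigma))\big),\qquad m(\sigma)\in\mathbb{D},
\]
which lies in a single fibre.

Write $z*m$ for the componentwise product, and $e^{t\lambda}=(e^{t\lambda_i})_i$. The flow on $Y$ moves the arc into the fibre over a point $\zeta(t)$. Thus
\begin{equation}\label{dependence}
g\big(\zeta(t),H(e^{t\lambda}*m(\sigma))\big)=0\quad\text{for small }t\geqslant0\text{ and small }\sigma.
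\end{equation}
Let $\mathcal W(z,\sigma)$ be the Wronskian, with respect to $\sigma$, of all the monomials of degree at most $k$ in the components of $H(z*m(\sigma))$. For small $\sigma$, it is holomorphic in $z$ near the closed unit polydisc. By (\ref{dependence}), $\mathcal W(e^{t\lambda},\sigma)=0$ for small $t$. By analyticity this holds for all $t\geqslant0$.

Fix $\sigma$ and write $\mathcal W(z,\sigma)=\sum c_\alpha z^\alpha$, where $\sum|c_\alpha|<\infty$. Then $\sum c_\alpha e^{t\alpha\cdot\lambda}=0$. The exponents are distinct, and their real parts tend to $-\infty$. If some $c_\alpha\neq0$, let $\rho$ be the largest real part that occurs. Multiplying by $e^{-\rho t}$, we find a nonzero trigonometric polynomial that tends to $0$ as $t\to\infty$. This is impossible, so $\mathcal W\equiv0$.

Choose $i$ with $m_i$ nonconstant, and take for $z$ the $i$th unit vector. Holomorphic functions with zero Wronskian are linearly dependent. So a nonzero polynomial vanishes at $H_{\{i\}}(m_i(\sigma))$ for all small $\sigma$, and hence on all of $H_{\{i\}}$. But $t\mapsto H_{\{i\}}(\varepsilon e^{\lambda_it})$ is a nonconstant solution tending to $y_*$. This contradicts (i).
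\end{proof}

The last two propositions let us pass from one convenient equation to all the generic members of a family.

\begin{mypro}\label{pro-persist}
Let $\theta$ range over a connected complex manifold, and let the rational field $f_\theta$ be regular at a zero $y_*(\theta)$ with distinct eigenvalues. Suppose that the Taylor coefficients of $f_\theta$ at this zero, the eigenvalues and a basis of eigenvectors are holomorphic in $\theta$. Each of the following properties holds for almost every $\theta$ if it holds for one $\theta_0$:

(i) the zero is nonresonant and $\delta(\cI)>|\cI|$, for a given $\cI$;

(ii) the zero is good.
\end{mypro}

\begin{proof}
Translate the zero to the origin. A resonance that fails at $\theta_0$ fails outside a proper analytic subset, and so does a rational linear relation among the eigenvalues. There are countably many of each. The coefficients of $H$ are quotients of holomorphic functions of $\theta$, with denominators that do not vanish at $\theta_0$.

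Choose $|\cI|+1$ components of $H_\cI$ that are algebraically independent at $\theta_0$. For each $k$, their monomials of degree at most $k$ are linearly independent power series. So a maximal minor of the matrix of their coefficients is nonzero at $\theta_0$. This minor is then nonzero almost everywhere. Intersecting over $k$ gives (i), and intersecting over $\cI$ gives (ii).
\end{proof}

We shall also use that attraction to a stable zero is an open condition on the initial value and on the parameters. Indeed, one quadratic Lyapunov function works on a fixed neighbourhood of the zero for all nearby parameters, and the solution enters that neighbourhood in finite time.

\begin{mypro}\label{pro-generic}
Let $d\geqslant2$, and let the components of $f_\theta(y)$ be quotients of polynomials in $\QQ[\theta,y]$ with common denominator $q(\theta,y)$. Let $\gamma\mapsto y_0(\gamma)\in\CC^d$ be a nonzero linear map with rational coefficients. Assume:

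\vspace{1mm}
{\bf (S)} For some complex $\theta_0$, the solution of $y'=f_{\theta_0}(y)$, $y(0)=0$, tends to a good stable zero, and $q(\theta_0,\cdot)$ does not vanish on the closure of this trajectory.
\vspace{1mm}

\noindent Let the coordinates of $(\theta,\gamma)$ be algebraically independent over $\QQ$. Then $f_\theta$ is minimal, and the local solution with $y(0)=y_0(\gamma)$ has components that are algebraically independent over $\CC$.
\end{mypro}

\begin{proof}
For $(\theta_1,\gamma_1)$ near $(\theta_0,0)$, the zero persists holomorphically, is stable, and attracts $y_0(\gamma_1)$. For almost every such pair, the zero is good by Proposition \ref{pro-persist}, it differs from $y_0(\gamma_1)$, and the coordinates of the pair are algebraically independent. Fix one such pair. Proposition \ref{pro-criterion} gives both conclusions for it.

Some field automorphism of $\CC$ takes $(\theta_1,\gamma_1)$ to $(\theta,\gamma)$. Composing the inclusion $\CC\subset K$ in Definition \ref{def-minimal} with this automorphism shows that $f_\theta$ is minimal. The Taylor coefficients of the solution at time $0$ are rational functions of the parameters over $\QQ$. So the automorphism carries one Taylor series to the other, and it preserves algebraic independence over $\CC$.
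\end{proof}

\section{Riccati equation of the follower}

The main results use the following assumptions.

\vspace{1mm}
{\bf (H1)} The matrices $M^1,M^2,G^1,G^2$ are positive definite.

{\bf (H2)} The game lies in one of three classes:
\[
\text{(a) no restriction};\qquad\text{(b) }D_1=0;\qquad\text{(c) }D_1=D_2=0 .
\]
The entries of $A,B_i,C,D_i,M^i,G^i$ that the class leaves free are algebraically independent over $\QQ$. For symmetric matrices, only the entries on and above the diagonal are counted.
\vspace{1mm}

Within each class, (H1) defines a nonempty open set and (H2) holds Lebesgue almost everywhere.

We measure time backwards from the horizon. The follower's Riccati equation is then $(P^1)'=F_1(P^1)$, $P^1(0)=G^1$, where
\begin{equation}\label{RE1}
\begin{aligned}
F_1(P)={}&A^\top P+PA+C^\top PC+Q^1\\
&-(PB_1+C^\top PD_1+S_1^{1\top})(R^1_{11}+D_1^\top PD_1)^{-1}(B_1^\top P+D_1^\top PC+S^1_1).
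\end{aligned}
\end{equation}
Under (H1), the solution exists on $[0,\infty)$ and $V_1(T,x_0)=\langle P^1(T)x_0,x_0\rangle$, see \cite{SLY}.

For both players we shall rely on a model field on $\mathbb{S}^N_\CC$, a space of dimension $d=N(N+1)/2$. Fix $\cC=\diag(c_1,\dots,c_N)$. For $\cA\in\CC^{N\times N}$ and $\cB\in\mathbb{S}^N_\CC$, set
\begin{equation}\label{model}
f_{\cA,\cB}(\Delta)=L_\cA\Delta-\Delta\cB\Delta,\qquad L_\cA\Delta=\cA^\top\Delta+\Delta\cA+\cC\Delta\cC .
\end{equation}

\begin{mypro}\label{pro-model}
Let $\mathfrak B$ be an affine subspace of $\mathbb{S}^N_\CC$, possibly a point. Suppose that there are $\cB^0\in\mathfrak B$ and indices $j,k$ such that
\[
c_j\neq c_k,\qquad\cB^0_{jj}=1,\qquad\cB^0_{jk}=\cB^0_{kk}=0.
\]
Then $0$ is a good zero of $f_{\cA,\cB}$ for almost every $(\cA,\cB)\in\CC^{N\times N}\times\mathfrak B$.
\end{mypro}

\begin{proof}
After a permutation we may assume that the two given indices are $1$ and $2$, in this order. Take $\cA_0=\diag(a_1,\dots,a_N)$, with the $a_i$ algebraically independent over $\QQ(c_1,\dots,c_N)$. The eigenvalues of $L_{\cA_0}$ are
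\[
\lambda_{jk}=a_j+a_k+c_jc_k,
\]
labelled by the unordered pairs $jk$. They are distinct, and $\lambda_{22}/\lambda_{11}\notin\QQ$. They are also nonresonant. A resonance would be an identity in the $a_i$, and the coefficients of the $a_i$ sum to $2$ on one side of it and to $2|\alpha|$ on the other. The noise enters the proof through the formula
\begin{equation}\label{defect}
\lambda_{jj}+\lambda_{kk}-2\lambda_{jk}=(c_j-c_k)^2 .
\end{equation}

{\it Step 1. Monodromy of the eigenvalues.} Let $\mathcal O$ be the set of $\cA$ for which $L_\cA$ has distinct eigenvalues. It is a nonempty Zariski open set, so it is connected. Continuing the eigenvalues along loops in $\mathcal O$ based at $\cA_0$ gives a group $\Gamma$ of permutations of the labels. We claim that $\Gamma$ contains the alternating group.

Take any $j,k$ with $c_j\neq c_k$, and consider the line $\cA=\cA_0+\zeta(E_{jk}+E_{kj})$, $\zeta\in\CC$. Decompose $\Delta$ into blocks according to the partition of the indices into $\{j,k\}$ and singletons. The characteristic polynomial of $L_\cA$, in the variable $\mu$, is then the product of
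\begin{gather*}
(\mu-\lambda_{jj})(\mu-\lambda_{jk})(\mu-\lambda_{kk})-2\zeta^2(2\mu-\lambda_{jj}-\lambda_{kk}),\\
(\mu-\lambda_{ij})(\mu-\lambda_{ik})-\zeta^2\qquad(i\neq j,k),
\end{gather*}
and linear factors that do not depend on $\zeta$. Each displayed factor has the form $p(\mu)-\zeta^2q(\mu)$, where $p$ has simple roots and is prime to $q$. For the cubic, this uses (\ref{defect}). By Eisenstein's criterion, each factor is irreducible in $\CC[\mu,\zeta]$.

The loops in this line therefore give a subgroup $\Gamma_{jk}$ whose orbits are $\{jj,jk,kk\}$, the pairs $\{ij,ik\}$, and singletons. Its order is divisible by $3$. An element of order $3$ fixes every orbit of size at most $2$ pointwise, so it is a $3$-cycle on $\{jj,jk,kk\}$.

Let $\sim$ be the smallest equivalence relation under which the three labels moved by any $3$-cycle of $\Gamma$ are equivalent. It is $\Gamma$-invariant. We have $jj\sim jk\sim kk$ whenever $c_j\neq c_k$. Since $\cC$ is not a multiple of the identity, all the labels $ii$ are equivalent.

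It remains to treat $ij$ with $i\neq j$ and $c_i=c_j$. Choose $k$ with $c_k\neq c_j$. Some element of $\Gamma_{jk}$ fixes $ii$ and takes $ik$ to $ij$. So $ii\sim ik$ gives $ii\sim ij$, and there is only one class. A family of $3$-cycles whose supports connect all the labels generates the alternating group. This proves the claim.

Consider the manifold of pairs formed by a matrix $\cA\in\mathcal O$ and a labelled eigenbasis of $L_\cA$. Let $\cP$ be its connected component through $\cA_0$ with the labelling above. The projection $\cP\to\mathcal O$ is a surjective submersion, and relabelling by an element of $\Gamma$ maps $\cP$ onto itself. It suffices to prove (G1) and (G2) almost everywhere on $\cP\times\mathfrak B$.

{\it Step 2. Property (G1).} Let $\mathcal N$ be the space of $\nu\in\QQ^d$ such that $\nu\cdot\lambda$ vanishes identically on $\cP$. It is $\Gamma$-invariant. Suppose that some $\nu\in\mathcal N$ has two different entries. Then $\nu-\pi\nu\neq0$ for some $3$-cycle $\pi$. This vector and its image under $\pi$ span the zero-sum vectors supported on the three labels of $\pi$. Hence two eigenvalues coincide, which is false.

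So every $\nu\in\mathcal N$ has equal entries. Since the trace of $L_\cA$ is not identically zero, $\mathcal N=0$. Thus (G1) holds almost everywhere.

{\it Step 3. A transcendental invariant curve.} Take $\cA=\cA_0+E_{12}$ and $\cB=\cB^0$. The operator $L_\cA$ is triangular, with the same eigenvalues $\lambda_{jk}$. The matrices supported in the leading $2\times2$ block form an invariant subspace, on which the equation reads
\[
\Delta_{11}'=\lambda_{11}\Delta_{11}-\Delta_{11}^2,\quad
\Delta_{12}'=\lambda_{12}\Delta_{12}+\Delta_{11}-\Delta_{11}\Delta_{12},\quad
\Delta_{22}'=\lambda_{22}\Delta_{22}+2\Delta_{12}-\Delta_{12}^2.
\]
In these coordinates, the eigenvectors for $\lambda_{11}$ and $\lambda_{22}$ are
\[
e=(1,b_1,b_2),\quad\tilde e=(0,0,1),\qquad\text{where }\ b_1=\frac1{\lambda_{11}-\lambda_{12}},\quad b_2=\frac{2b_1}{\lambda_{11}-\lambda_{22}}.
\]
Substitution shows that the plane $\Delta=\xi e+\omega\tilde e$ is invariant, with
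\[
\xi'=\lambda_{11}\xi-\xi^2,\qquad\omega'=\lambda_{22}\omega+\kappa\xi^2,\qquad
\kappa=b_2-b_1^2=\frac{b_1^2(c_1-c_2)^2}{\lambda_{11}-\lambda_{22}}\neq0 .
\]
By uniqueness in the recursion for (\ref{H}), the restriction of $H$ to the axis of $e$ lies in this plane. It is the graph of a formal series $\omega=\varphi(\xi)=O(\xi^2)$, which satisfies
\begin{equation}\label{phi}
(\lambda_{11}\xi-\xi^2)\frac{d\varphi}{d\xi}=\lambda_{22}\varphi+\kappa\xi^2 .
\end{equation}

We claim that $\varphi$ is not algebraic over $\CC(\xi)$. Otherwise all its conjugates solve (\ref{phi}). Their differences are then algebraic functions that are constant multiples of $\big(\xi/(\lambda_{11}-\xi)\big)^{\lambda_{22}/\lambda_{11}}$. As the exponent is not rational, the differences vanish, and $\varphi$ is rational. It has no pole at $0$. Comparing the leading terms in (\ref{phi}) shows that any other pole lies at $\lambda_{11}$ and has order $\lambda_{22}/\lambda_{11}$, which is impossible. So $\varphi$ is a polynomial. Its degree $h$ is at least $2$, because $\varphi=O(\xi^2)$ and $\kappa\neq0$. But then the left side of (\ref{phi}) has degree $h+1$ and the right side has degree at most $h$. This proves the claim.

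{\it Step 4. Property (G2).} Choose a point of $\cP\times\mathfrak B$ over the pair of Step 3. Let $\cI$ contain the label of $e$ and omit that of $\tilde e$, and use coordinates in the eigenbasis. The $\cI$-coordinates of $H_\cI$ are an invertible formal change of the variables $(z_i)_{i\in\cI}$. So the $\tilde e$-coordinate of $H_\cI$ is a formal series $\Phi$ in them. By Step 3,
\[
\Phi(\xi,0,\dots,0)=\varphi(\xi).
\]
If $\delta(\cI)=|\cI|$, then $\Phi$ is algebraic. An algebraic series stays algebraic when a variable is set to zero, as one sees by first dividing its equation by the largest possible power of that variable. Then $\varphi$ would be algebraic. Hence $\delta(\cI)>|\cI|$ at this point, and by Proposition \ref{pro-persist} almost everywhere.

There is such an $\cI$ of each size $1,\dots,d-1$. Since $d\geqslant3$, the alternating group is transitive on the subsets of each size. Relabelling gives (G2) almost everywhere.
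\end{proof}

\begin{mythm}\label{thm-follower}
Let (H1)-(H2) hold and $n\geqslant2$. Then $\ord V_1(\cdot,x_0)=n(n+1)/2$ for every $x_0\neq0$. Each entry of $P^1$ has the same order.
\end{mythm}

\begin{proof}
We use Proposition \ref{pro-generic}, with $\gamma=G^1$ and with $\theta$ the other free data in (\ref{RE1}). To check (S), take
\[
D_1=0,\quad Q^1=0,\quad S^1_1=0,\quad R^1_{11}=I_{m_1},\quad B_1=E_{11}\in\RR^{n\times m_1},\quad C=\cC=\diag(1,0,\dots,0).
\]
Then $F_1=f_{A,E_{11}}$. At $A=-I_n$, the eigenvalues of $L_A$ are $-1$ and $-2$. By Proposition \ref{pro-model}, some nearby complex $A$ makes $0$ a good stable zero. So (S) holds, and Proposition \ref{pro-order} applies to $P^1$.
\end{proof}

\section{Riccati equation of the leader}

We first put the leader's equation in autonomous form. As in \cite{BCS,ZZ}, we attach a multiplier to the follower's optimality condition, without first solving the follower's Riccati equation. For $w\in\mathcal{U}_1[0,T]$, let
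\[
dp=(Ap+B_1w)ds+(Cp+D_1w)dW,\qquad p(0)=0.
\]
This is the change in $x$ caused by adding $w$ to $u_1$. With the columns $X=(x,p)$ and $U=(u_1,u_2,w)$, we have
\[
dX=(\mathbf AX+\mathbf BU)ds+(\mathbf CX+\mathbf DU)dW,\qquad X(0)=(x_0,0).
\]
The Lagrangian is
\begin{equation}\label{Lagrangian}
\begin{aligned}
\mathcal L(U)&=J_2(T,x_0;u_1,u_2)+\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}J_1(T,x_0;u_1+\varepsilon w,u_2)\\
&=\mathbb{E}\bigg\{\int_0^T\big[\langle\mathbf QX,X\rangle+2\langle\mathbf SX,U\rangle+\langle\mathbf RU,U\rangle\big]ds+\langle\mathbf GX(T),X(T)\rangle\bigg\}.
\end{aligned}
\end{equation}
Here $\mathbf A=\diag(A,A)$, $\mathbf C=\diag(C,C)$, and
\begin{gather*}
\mathbf B=\begin{pmatrix}B_1&B_2&0\\0&0&B_1\end{pmatrix},\quad
\mathbf D=\begin{pmatrix}D_1&D_2&0\\0&0&D_1\end{pmatrix},\quad
\mathbf Q=\begin{pmatrix}Q^2&Q^1\\Q^1&0\end{pmatrix},\quad
\mathbf G=\begin{pmatrix}G^2&G^1\\G^1&0\end{pmatrix},\\
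\mathbf S=\begin{pmatrix}S^2_1&S^1_1\\S^2_2&S^1_2\\S^1_1&0\end{pmatrix},\qquad
\mathbf R=\begin{pmatrix}R^2_{11}&R^2_{12}&R^1_{11}\\R^2_{21}&R^2_{22}&R^1_{21}\\R^1_{11}&R^1_{12}&0\end{pmatrix}.
\end{gather*}
The leader's Riccati equation on $\mathbb{S}^{2n}$ is $\Pi'=F_2(\Pi)$, $\Pi(0)=\mathbf G$, where
\begin{equation}\label{RE2}
\begin{aligned}
F_2(\Pi)={}&\mathbf A^\top\Pi+\Pi\mathbf A+\mathbf C^\top\Pi\mathbf C+\mathbf Q\\
&-(\Pi\mathbf B+\mathbf C^\top\Pi\mathbf D+\mathbf S^\top)(\mathbf R+\mathbf D^\top\Pi\mathbf D)^{-1}(\mathbf B^\top\Pi+\mathbf D^\top\Pi\mathbf C+\mathbf S).
\end{aligned}
\end{equation}
We write $\Pi_{11}$ for the upper left $n\times n$ block of $\Pi$.

\begin{mypro}\label{pro-value}
Let (H1) hold. For some $T_0>0$, the leader's Riccati equation has a solution on $[0,T_0)$ along which $\mathbf R+\mathbf D^\top\Pi\mathbf D$ is invertible, and
\begin{equation}\label{value}
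V_2(T,x_0)=\langle\Pi_{11}(T)x_0,x_0\rangle,\qquad0<T<T_0 .
\end{equation}
Moreover, $V_2(\cdot,x_0)$ is real analytic on $(0,\infty)$.
\end{mypro}

\begin{proof}
With respect to the splitting $((u_1,u_2),w)$, the matrix $\mathbf R+\mathbf D^\top\mathbf G\mathbf D$ has a positive definite upper left block and a zero lower right block. Its lower left block contains $R^1_{11}+D_1^\top G^1D_1$, so it has full row rank. The matrix is therefore invertible, and the local solution exists.

Let $T<T_0$. With $\Pi$ evaluated at $T-s$, put
\[
\Theta(s)=-(\mathbf R+\mathbf D^\top\Pi\mathbf D)^{-1}(\mathbf B^\top\Pi+\mathbf D^\top\Pi\mathbf C+\mathbf S).
\]
It\^o's formula for $\langle\Pi(T-s)X,X\rangle$ gives
\[
\mathcal L(U)=\langle\Pi_{11}(T)x_0,x_0\rangle+\mathbb{E}\int_0^T\big\langle(\mathbf R+\mathbf D^\top\Pi\mathbf D)(U-\Theta X),U-\Theta X\big\rangle ds .
\]
So the outcome $\bar U=(\bar u_1,\bar u_2,\bar w)$ of the feedback $U=\Theta X$ is a critical point of $\mathcal L$. Criticality in $w$ says that $\bar u_1$ is a critical point of the convex functional $J_1(T,x_0;\cdot,\bar u_2)$. Thus $\bar u_1=\bar\mu_1[\bar u_2]$. The functional $\mathcal L(\cdot,\cdot,\bar w)$ is $J_2$ plus an affine term. It is convex, and so $(\bar u_1,\bar u_2)$ minimizes it. It equals $J_2$ on all pairs $(\bar\mu_1[u_2],u_2)$. This proves (\ref{value}).

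For analyticity, put $\rho=\sqrt T$ and rescale time to $[0,1]$. The drift and the running costs are multiplied by $\rho^2$, and the diffusion by $\rho$. Consider the Banach space of continuous adapted processes with square integrable supremum. On it, the operator
\[
x\longmapsto x-\rho^2\int_0^\cdot Ax\,ds-\rho\int_0^\cdot Cx\,dW
\]
is invertible and polynomial in $\rho$, so its inverse is analytic in $\rho$. Hence $J_1$ and $J_2$ are bounded quadratic forms in $(x_0,u_1,u_2)$ whose operators are analytic in $\rho>0$. The two successive minimizations invert two uniformly positive operators, and this preserves analyticity.
\end{proof}

The coefficients in (\ref{RE2}) contain repeated blocks and zero blocks, so Theorem \ref{thm-follower} does not apply to it. The next proposition shows that the model field can nevertheless be reached. The auxiliary data in it are complex and need not satisfy (H1).

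\begin{mypro}\label{pro-base}
Let $m_1,m_2\geqslant n$. Then $F_2$, with denominator $\det(\mathbf R+\mathbf D^\top\Pi\mathbf D)$, satisfies (S) for some complex data with $D_1=0$. If $n\geqslant2$, the data can be chosen with $D_1=D_2=0$.
\end{mypro}

\begin{proof}
We may assume $m_1=m_2=n$. Indeed, give each surplus control a unit diagonal weight in $R^1_{11}$ or $R^2_{22}$, and set all its other coefficients to zero. This changes neither $F_2$ nor the zero set of the denominator. In both cases below we use the identity
\begin{equation}\label{shift}
f_{\cA,\cB}(\Pi_*+\Delta)-f_{\cA,\cB}(\Pi_*)=f_{\cA-\cB\Pi_*,\,\cB}(\Delta).
\end{equation}

{\it Case $n\geqslant2$.} Take
\[
A=-I_n,\qquad C=\diag(1,0,\dots,0),\qquad B_1=B_2=R^1_{11}=R^2_{22}=I_n .
\]
Let the $D_i$, the $Q^i$ and the other $R^i_{jk}$ vanish. Then
\[
\cB:=\mathbf B\mathbf R^{-1}\mathbf B^\top=\begin{pmatrix}I_n&I_n\\I_n&0\end{pmatrix},\qquad
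\Sigma:=\mathbf B\mathbf R^{-1}\mathbf S=\begin{pmatrix}S^1_1+S^2_2&S^1_2\\S^2_1&S^1_1\end{pmatrix}.
\]
The four cross weights correspond linearly and bijectively to $\Sigma\in\CC^{2n\times2n}$. With $\cC=\mathbf C$ in (\ref{model}),
\[
F_2(\Pi)=f_{-I_{2n}-\Sigma,\,\cB}(\Pi)-\mathbf S^\top\mathbf R^{-1}\mathbf S .
\]
At $\Sigma=0$ the origin is a stable zero. The constant term is $O(|\Sigma|^2)$. So for small $\Sigma$ there is a stable zero $\Pi_*(\Sigma)=O(|\Sigma|^2)$, which is holomorphic in $\Sigma$ and attracts the origin. By (\ref{shift}),
\[
F_2\big(\Pi_*(\Sigma)+\Delta\big)=f_{\cA(\Sigma),\,\cB}(\Delta),\qquad\cA(\Sigma)=-I_{2n}-\Sigma-\cB\Pi_*(\Sigma).
\]
The map $\Sigma\mapsto\cA(\Sigma)$ is biholomorphic near $0$. Proposition \ref{pro-model} applies with $\mathfrak B=\{\cB\}$ and $(j,k)=(1,n+2)$. Hence $\Pi_*(\Sigma)$ is good for almost every small $\Sigma$.

{\it Case $n=1$.} Now $\mathbf C$ is a multiple of the identity. To obtain a different $\cC$, we let the leader's control act on the diffusion of $x$, which leaves that of $p$ unchanged. For parameters $a,h,b,\sigma,q_1,q_2$ and $\beta,\varepsilon\neq0$, take
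\begin{gather*}
A=a,\quad B_1=1,\quad B_2=\varepsilon h,\quad C=D_1=0,\quad D_2=\varepsilon,\\
R^1_{11}=\beta^{-1},\quad R^2_{11}=-\beta^{-2},\quad R^2_{22}=1,\quad R^1_{12}=R^2_{12}=0,\\
S^1_1=0,\quad S^2_1=b,\quad S^1_2=\sigma,\quad S^2_2=-\varepsilon^{-1},\quad
Q^1=q_1-\sigma\varepsilon^{-1},\quad Q^2=q_2+\varepsilon^{-2}.
\end{gather*}
Put
\[
\cC=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad
\cA=\begin{pmatrix}a+h&0\\-\beta b&a\end{pmatrix},\quad
\cB_\beta=\begin{pmatrix}0&\beta\\\beta&1\end{pmatrix},\quad
g=\begin{pmatrix}\varepsilon(h+1)\Pi_{11}\\\sigma+\varepsilon h\Pi_{12}\end{pmatrix}.
\]
The $(u_1,w)$-block of $\mathbf R$ has inverse $\cB_\beta$, and it contributes $-(\Pi+bE_{11})\cB_\beta(\Pi+bE_{11})$ to (\ref{RE2}). The $u_2$-entry of $\mathbf R+\mathbf D^\top\Pi\mathbf D$ is $\varrho=1+\varepsilon^2\Pi_{11}$. The $u_2$-column of $\Pi\mathbf B+\mathbf S^\top$ is $g-(\varrho/\varepsilon,0)^\top$. On expanding, the negative powers of $\varepsilon$ cancel, and
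\begin{equation}\label{scalar}
F_2(\Pi)=f_{\cA,\cB_\beta}(\Pi)+\begin{pmatrix}q_2&q_1\\q_1&0\end{pmatrix}-\frac{gg^\top}{1+\varepsilon^2\Pi_{11}} .
\end{equation}
This field extends holomorphically to $\varepsilon=0$, where it equals
\[
f_{\cA,\cB_\beta}(\Pi)+\mathcal Q,\qquad\mathcal Q=\begin{pmatrix}q_2&q_1\\q_1&-\sigma^2\end{pmatrix}.
\]
Here $\cA$ can be any lower triangular matrix, and $\mathcal Q$ any complex symmetric matrix.

Apply Proposition \ref{pro-model} with $\mathfrak B=\{\cB_\beta:\beta\in\CC\}$ and $(j,k)=(2,1)$. By Fubini's theorem, we can fix $\beta\neq0$ such that $0$ is a good zero of $f_{\tilde\cA,\cB_\beta}$ for almost every $\tilde\cA$. For such an $\tilde\cA$, set
\[
\Pi_*=\diag(0,-\tilde\cA_{12}/\beta),\qquad\cA=\tilde\cA+\cB_\beta\Pi_*,\qquad\mathcal Q=-f_{\cA,\cB_\beta}(\Pi_*).
\]
This $\cA$ is lower triangular. By (\ref{shift}), $\Pi_*$ is a good zero of (\ref{scalar}) at $\varepsilon=0$. If $\tilde\cA$ is close enough to $-I_2$, the zero is stable and attracts the origin. These last two properties persist for small $\varepsilon$, and $\varrho$ stays nonzero along the trajectory. By Proposition \ref{pro-persist}, the zero is good for almost every small $\varepsilon$. Any such $\varepsilon\neq0$ gives the required data.
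\end{proof}

We can now prove the main result.

\begin{mythm}\label{thm-leader}
Let (H1)-(H2) hold and $m_1,m_2\geqslant n$. In class (c), assume also that $n\geqslant2$. Then for every $x_0\neq0$,
\begin{equation}\label{main}
\ord V_2(\cdot,x_0)=n(2n+1).
\end{equation}
The $n(2n+1)$ entries of $\Pi$ on and above the diagonal are algebraically independent over $\CC$, and every nonconstant rational function of them has order $n(2n+1)$. Each entry is an algebraic function of $V_2(\cdot,x_0)$ and its derivatives.
\end{mythm}

\begin{proof}
Let $\gamma=(G^1,G^2)$ and $y_0(\gamma)=\mathbf G$, and let $\theta$ list the other free data of the class. The data of Proposition \ref{pro-base} belong to the complexification of the class, so (S) holds. By Proposition \ref{pro-generic}, $F_2$ is minimal and the entries of $\Pi$ are algebraically independent. By Proposition \ref{pro-value}, $V_2(\cdot,x_0)$ is analytic on $(0,\infty)$, and on $(0,T_0)$ it is a nonzero linear function of $\Pi$. Proposition \ref{pro-order}, with $d=n(2n+1)$, gives the remaining assertions.
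\end{proof}

\begin{Remark}
Under the assumptions of the theorem, $V_2(\cdot,x_0)$ satisfies no algebraic differential equation over $\CC(T)$ of order less than $n(2n+1)$, on any interval of horizons. Nor can it be computed by a sequence of $n\times n$ Riccati equations and linear equations whose coefficients are algebraic in the earlier solutions. This remains so if the Riccati equations are nonsymmetric and are solved two at a time, because $2n^2<n(2n+1)$. The last assertion of the theorem explains the difficulty met in \cite[Remark 4.3]{LS}. Whoever finds the value at one nonzero initial state has found all the blocks of $\Pi$, up to differentiation and algebraic operations.
\end{Remark}

\begin{Remark}
The leader's equations in \cite{Yong,LS} differ from (\ref{RE2}) in having $P^1$ among their coefficients. Finding $P^1$ is a step of order at most $n(n+1)/2$, so this does not lower the bound. The outcome of a closed-loop optimal strategy, when one exists, is open-loop optimal \cite[Proposition 4.1]{LS}. Its cost is thus the same function $V_2$.
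\end{Remark}

\section{Examples}

The first two examples show that the excluded scalar class and assumption (H2) matter. The third gives a definite game that attains the bound.

\begin{Example}\label{ex-linear}
Let (H1) hold, $D_1=D_2=0$ and $C=cI_n$. Then $F_2(\Pi)=\cA^\top\Pi+\Pi\cA+\mathcal Q-\Pi\cB\Pi$, where
\[
\cA=\mathbf A+\tfrac12c^2I_{2n}-\mathbf B\mathbf R^{-1}\mathbf S,\qquad\cB=\mathbf B\mathbf R^{-1}\mathbf B^\top,\qquad\mathcal Q=\mathbf Q-\mathbf S^\top\mathbf R^{-1}\mathbf S .
\]
The classical linearization gives, for small $T$,
\[
\Pi=\mathbb Y\mathbb X^{-1},\qquad
\begin{pmatrix}\mathbb X(T)\\\mathbb Y(T)\end{pmatrix}=\exp\left[T\begin{pmatrix}-\cA&\cB\\\mathcal Q&\cA^\top\end{pmatrix}\right]\begin{pmatrix}I_{2n}\\\mathbf G\end{pmatrix}.
\]
Hence $\ord V_2(\cdot,x_0)=0$. Every scalar game of class (c) has this form, so Theorem \ref{thm-leader} must exclude these games. The research and development model in \cite[Example 5.2]{LS} has a state equation of this form too. For $m_1,m_2\geqslant n\geqslant2$, an arbitrarily small perturbation within class (c) raises the order from $0$ to $n(2n+1)$.
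\end{Example}

\begin{Example}\label{ex-team}
Let (H1) hold, $M^1=M^2$ and $G^1=G^2$. Then $V_2$ is the minimum of $J_1$ over both controls. It is given by one symmetric Riccati equation of size $n$, and so $\ord V_2(\cdot,x_0)\leqslant n(n+1)/2$. Thus (\ref{main}) can fail for special weights, whatever the state equation is.
\end{Example}

\begin{Example}
Let $n=m_1=m_2=1$, and start from
\[
dx=(u_1+u_2)ds+u_2dW,\qquad M^1=M^2=I_3,\qquad G^1=G^2=1.
\]
Class (b) has $19$ free entries. List them in any order, and add $10^{-2}e^{-\sqrt{p_k}}$ to the $k$th entry, where $p_k$ is the $k$th prime. The weights remain positive definite. The numbers $\sqrt{p_k}$ are linearly independent over $\QQ$, so (H2) holds by the Lindemann--Weierstrass theorem.

Since $D_1=0$, the follower has a scalar quadratic Riccati equation with constant coefficients, and $\ord V_1(\cdot,1)=0$. By Theorem \ref{thm-leader}, $\ord V_2(\cdot,1)=3$. So no succession of linear systems, scalar equations and planar systems yields the leader's value in this scalar game.
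\end{Example}

\section{Concluding remarks}

For generic homogeneous games with constant coefficients and positive definite weights, we have found the exact size of the nonlinear system that each player must solve. It is $n(n+1)/2$ for the follower when $n\geqslant2$ (Theorem \ref{thm-follower}). It is $n(2n+1)$ for the leader when $m_1,m_2\geqslant n$, apart from scalar games with no control in the diffusion (Theorem \ref{thm-leader}). These games are special cases of those in \cite{LS}. Hence no cascade of lower order can give the values in the generality of that paper.

The bounds concern exact computation by algebraic differential equations. They say nothing about numerical approximation, and they do not address the sufficiency question left open in \cite{LS}. Our construction for the leader uses the cross weights $S^i_j$ and at least $n$ controls for each player. We do not know whether (\ref{main}) holds generically without these features. It would also be of interest to exhibit a game with rational data for which (\ref{main}) holds.

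\end{document}
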